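# Regularity of Newton trust region methods for nonlinear ill-posed problems under a sharp bound on the radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Yuan studied the Gauss–Newton trust region method as a regularization and conjectured that, under further conditions, the method with the exact Hessian is one as well. We prove this for operators between Hilbert spaces which have $m\ge2$ bounded continuous derivatives and satisfy the tangential cone condition with a constant $d<1$, in a ball around a solution that contains the initial guess. The iteration is stopped by the discrepancy principle with $\tau>(1+d)/(1-d)$. The radius is kept below a multiple of the residual norm to the power $1/(m-1)$, and below a number tending to zero with the noise level $\delta$. No hypothesis on the linearized residual is needed. Approximate Hessians are also covered: with maximal radius $\bar\Delta$ and Hessian errors at most $\eta$, the method regularizes all problems of this class if and only if $\bar\Delta^{m-1}=O(\delta)$ and $\bar\Delta\eta=O(\delta^2)$. For $m\ge3$, the exact Hessian and a suitable radius rule, it stops after $O(\delta^{-3/(2m)})$ iterations.

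## 1. Introduction

Many inverse problems take the form of an operator equation

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ is a nonlinear map between real Hilbert spaces. In place of $y$ one has a measurement $y_\delta$ with

$$\|y_\delta-y\|\le\delta. \tag{2}$$

When (1) is ill-posed, a small residual does not imply a small error. An iterative method with a stopping rule is called a regularization if its output approaches the solutions of (1) in norm as $\delta\to0$ (see [6]).

Trust region methods are applied to the least squares functional

$$J(x)=\tfrac12\|F(x)-y_\delta\|^2. \tag{3}$$

At an iterate $x_k$ we write $\mathrm{res}_k=y_\delta-F(x_k)$, $\rho_k=\|\mathrm{res}_k\|$ and $T_k=F'(x_k)$. The gradient of $J$ is $g_k=-T_k^*\mathrm{res}_k$, and its Hessian $H_k$ is given by

$$(H_kh,e)=(T_kh,T_ke)-(\mathrm{res}_k,F''(x_k)(h,e)). \tag{4}$$

The trial step solves

$$\min_{\|\xi\|\le\Delta_k}\ \psi_k(\xi):=(g_k,\xi)+\tfrac12(B_k\xi,\xi), \tag{5}$$

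where $B_k$ is bounded and self-adjoint. We denote its error by $E_k=B_k-H_k$. Newton's model is $B_k=H_k$, and the Gauss–Newton model is $B_k=T_k^*T_k$.

Hanke [10] proved that the Levenberg–Marquardt method with a discrepancy-type parameter choice is a regularization, and asked about its trust region implementation. Wang and Yuan [20] treated the Gauss–Newton model under the tangential cone condition. Their argument assumes that every step $\xi_k$ satisfies

$$\|\mathrm{res}_k-T_k\xi_k\|\ge q\rho_k \tag{6}$$

with a sufficiently large $q<1$. Bellavia, Morini and Riccietti [2] enforced (6), in finite dimensions, by taking the radius proportional to $\|g_k\|$. Both analyses bound the number of steps by $O(\delta^{-2})$. The elliptical and inexact variants in [1, 3] also use the Gauss–Newton model. In the last section of [20] it is conjectured that the method with the exact Hessian is a regularization under stronger conditions, and the case of quasi-Newton approximations of $F''$ is left open.

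Second derivatives have been used in other regularization schemes. The Halley-type methods of Hettlich and Rundell [12] and Kaltenbacher [14] insert $F''$ into the linearized operator, so that their subproblems remain convex. Kaltenbacher and Van Huynh [15] allow a general second-order term in a method with a Tikhonov penalty, but assume an inequality comparing the quadratic model with $J$ on the whole admissible set. Gao, Lu and Tian [9] truncate accelerated steps so that they differ from Landweber steps by a summable sequence. We know of no earlier regularization theorem for (5) with $B_k=H_k$.

The obstacle is a matter of size. Monotonicity of the error is normally derived from a gain of order $\rho_k^2$, whereas the second term of (4) is indefinite and of order $\rho_k$. We show that the cone condition and the smoothness of $F$ together control this term up to a certain radius, and not beyond it. The algorithm is that of [20], with a general model and a cap $\varphi$ on the radius.

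**Algorithm 1.1.** *(Trust region algorithm with a capped radius)*

*STEP 1* Choose $0<\tau_3<\tau_4<1<\tau_1$, $0\le\tau_0<\tau_2<1$, $\tau>1$, and a nondecreasing function $\varphi\ge0$ which is positive on $(0,\infty)$. Choose $x_0$ and $0<\Delta_0\le\varphi(\rho_0)$. Set $k:=0$.

*STEP 2* If $\rho_k\le\tau\delta$, set $k(\delta):=k$ and stop. Otherwise choose $B_k$ and a solution $\xi_k$ of (5).

*STEP 3* Compute

$$r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k},\qquad \mathrm{Ared}_k=J(x_k)-J(x_k+\xi_k),\qquad \mathrm{Pred}_k=-\psi_k(\xi_k). \tag{7}$$

Set $x_{k+1}=x_k+\xi_k$ if $r_k>\tau_0$, and $x_{k+1}=x_k$ otherwise.

*STEP 4* Set $\Delta_{k+1}=\min\{\hat\Delta,\varphi(\rho_{k+1})\}$, where

$$\hat\Delta\in\begin{cases}[\tau_3\|\xi_k\|,\tau_4\Delta_k]&\text{if }r_k<\tau_2,\\ [\Delta_k,\tau_1\Delta_k]&\text{otherwise.}\end{cases} \tag{8}$$

Increase $k$ by one and return to STEP 2.

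A constant $\varphi$ is the usual maximal radius. Radii tied to a power of the residual are known from the theory of nonlinear equations under an error bound [7].

A *run* is any sequence that the algorithm can produce, whatever choices are made in STEPS 2 and 4. An index $k$ is *active* if $\rho_k>\tau\delta$. Solvability of (5) is discussed in remark 4.2. Its solutions have the following characterization [17, 18], whose proof does not depend on the dimension.

**Lemma 1.2.** *A vector $\xi_k$ with $\|\xi_k\|\le\Delta_k$ solves (5) if and only if there is $\alpha_k\ge0$ such that $B_k+\alpha_kI$ is positive semi-definite and*

$$(B_k+\alpha_kI)\xi_k=-g_k,\qquad \alpha_k(\Delta_k-\|\xi_k\|)=0. \tag{9}$$

*If $B_k+\alpha_kI$ is also injective, the solution is unique.*

In particular $\mathrm{Pred}_k=\frac12(B_k\xi_k,\xi_k)+\alpha_k\|\xi_k\|^2$, and therefore

$$(B_k\xi_k,\xi_k)\le2\,\mathrm{Pred}_k,\qquad \alpha_k\|\xi_k\|^2\le2\,\mathrm{Pred}_k. \tag{10}$$

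The following assumption is in force in sections 2–4.

**Assumption 1.3.** *The point $x_0$ lies in an open ball $\mathcal B\subset D(F)$ of radius $R$ centred at a solution $x^+$ of (1). For an integer $m\ge2$, $F$ is of class $C^m$ in $\mathcal B$, with $\|F^{(i)}(x)\|\le L$ for $1\le i\le m$. For some $0<d<1$,*

$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\|F(x)-F(\hat x)\|,\qquad x,\hat x\in\mathcal B. \tag{11}$$

*Finally, $\tau>(1+d)/(1-d)$.*

Inequality (11) is the tangential cone condition; examples are given in [11]. It implies

$$(1-d)\|F(x)-F(\hat x)\|\le\|F'(\hat x)(x-\hat x)\|\le2\|F(x)-F(\hat x)\|. \tag{12}$$

**Definition 1.4.** A run is *$(\mu,\omega)$-admissible* if, at every active index,

$$\Delta_k^{m-1}\le\mu\rho_k,\qquad \Delta_k\|E_k\|\le\mu\rho_k^2, \tag{13}$$

$$\Delta_k(1+\|E_k\|)\le\omega. \tag{14}$$

These conditions can be secured in advance by the choice of $\varphi$. For Newton's model they say only that $\Delta_k\le\min\{\omega,(\mu\rho_k)^{1/(m-1)}\}$.

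Our main result, theorem 3.2, states that under assumption 1.3 the outputs of admissible runs converge to a solution as $\delta\to0$ and $\omega\to0$. The constant $\mu$ is arbitrary, and $\omega$ may decrease arbitrarily slowly. The limit is that of the gradient flow

$$\dot x(t)=G(x(t)),\qquad x(0)=x_0,\qquad G(x):=F'(x)^*(y-F(x)), \tag{15}$$

which was studied by Tautenhahn [19]. Neither inequality in (13) can be improved in order. Indeed, with $\varphi\equiv\bar\Delta(\delta)$ and $\|E_k\|\le\eta(\delta)$, all runs regularize all problems satisfying assumption 1.3 if and only if

$$\bar\Delta(\delta)^{m-1}=O(\delta)\qquad\text{and}\qquad\bar\Delta(\delta)\eta(\delta)=O(\delta^2). \tag{16}$$

Section 2 contains the basic estimates and the convergence theorem for exact data. Section 3 treats noisy data. In section 4 we give radius rules and iteration counts for particular models. Section 5 proves that (16) is necessary, and section 6 lists what remains open.

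## 2. Convergence analysis for exact data

The estimates leading to theorem 2.7 are proved for all $\delta\ge0$, since they are used again in section 3. We put

$$p=\frac1{m-1},\qquad\gamma=1-d-\frac{1+d}{\tau}\in(0,1).$$

We need the Landau–Kolmogorov inequality on an interval: for $f\in C^n([-K,K];Y)$ and $0\le i\le n$,

$$K^i\max\|f^{(i)}\|\le c_n\big(\max\|f\|+K^n\max\|f^{(n)}\|\big), \tag{17}$$

where $c_n$ depends only on $n$. For scalar $f$ and $K=1$, this follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $n$. The general case follows by scaling and by testing with unit vectors.

**Lemma 2.1.** *Let $z\in\mathcal B$, $K>0$, and $x+sh\in\mathcal B$ for $|s|\le K$. Then, with $C=C(m,d,L)$,*

$$\|F''(x)(h,z-x)\|\le C\Big(\|F'(x)h\|+\frac{\|F(z)-F(x)\|}{K}+K^{m-2}\|h\|^{m-1}\|z-x\|\Big). \tag{18}$$

**Proof.** Let $x_s=x+sh$ and

$$f(s)=F'(x_s)(z-x)=F'(x_s)(z-x_s)-F'(x_s)(x-x_s).$$

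By (12),

$$\|f(s)\|\le2\|F(z)-F(x)\|+4\|F(x_s)-F(x)\|\le2\|F(z)-F(x)\|+\frac{4K}{1-d}\|F'(x)h\|.$$

Moreover $\|f^{(m-1)}\|\le L\|h\|^{m-1}\|z-x\|$ and $f'(0)=F''(x)(h,z-x)$. Apply (17) with $n=m-1$ and $i=1$. □

Fix a solution $x^*\in\mathcal B$ and a number $\mu>0$. The next lemma replaces hypothesis (6). It shows that near $x^*$ a trial step either moves closer to the nearby solutions or reduces the residual by a fixed factor.

**Lemma 2.2.** *There are $\kappa\in(0,1/4]$ and a closed ball $U\subset\mathcal B$ with centre $x^*$ and radius $\varepsilon_0\in(0,1]$, both independent of the data and the run, with the following properties. If $k$ is active, $x_k\in U$ and (13) holds, then $x_k+\xi_k\in\mathcal B$ and:*

*(i) $\mathrm{Pred}_k\ge\rho_k^2\Delta_k$;*

*(ii) $r_k\ge\tau_2$ whenever $\|\xi_k\|\le\rho_k^{3/(2m)}$ or $\mathrm{Pred}_k>\kappa\rho_k^2$;*

*(iii) if $\mathrm{Pred}_k\le\kappa\rho_k^2$, then $\alpha_k>0$ and*

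$$\|z-x_k\|^2-\|z-x_k-\xi_k\|^2\ge\frac{\gamma\rho_k^2}{2\alpha_k}\qquad\text{for every solution }z\in U, \tag{19}$$

$$|(\xi_k,z-x_k)|\le\frac{5\rho_k^2}{\alpha_k}\qquad\text{for every }z\in U\text{ with }\|y_\delta-F(z)\|\le\rho_k. \tag{20}$$

**Proof.** We omit the index $k$ and let $U$ have a small radius $\varepsilon$. Constants depend only on $m,d,L,\tau,\mu$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the data and the run. From $\tau\delta<\rho\le\delta+L\|x-x^*\|$ we get

$$\rho\le\frac{L\tau}{\tau-1}\|x-x^*\|. \tag{21}$$

Since $\Delta\le(\mu\rho)^p$ and $p>1/m$, the quantities $\rho$, $\Delta$ and $\Delta\rho^{-1/m}$ are all $o(1)$. In particular $x+\xi\in\mathcal B$.

*The model in the direction of the error.* Let $z\in U$ satisfy $\|y_\delta-F(z)\|\le\rho$, as every solution in $U$ does, and put $e=z-x$. Then $\|e\|\le2\varepsilon$, $\|F(z)-F(x)\|\le2\rho$ and $\|Te\|\le4\rho$. If $z$ is a solution, (11) gives $\|\mathrm{res}-Te\|\le\delta+d(\rho+\delta)\le(1-\gamma)\rho$, and hence

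$$-(g,e)=(\mathrm{res},Te)\ge\gamma\rho^2. \tag{22}$$

Let $\|h\|\le\Delta$. For any fixed $K_0$ and small $\varepsilon$, lemma 2.1 applies with $K=K_0$. Together with (4) and (13) it yields

$$|(Bh,e)|\le4\rho\|Th\|+C\rho\big(\|Th\|+2\rho/K_0+2K_0^{m-2}\mu\rho\varepsilon\big)+2\mu\rho^2\varepsilon.$$

We choose first $K_0$ large and then $\varepsilon$ small, and obtain

$$|(Bh,e)|\le C_0\rho\|Th\|+\tfrac14\gamma\rho^2\qquad(\|h\|\le\Delta). \tag{23}$$

*The predicted reduction.* Take $e=x^*-x$ and $h=\lambda e$, where $\lambda=\min\{\Delta/\varepsilon,\gamma/(8C_0)\}$. Then $\|h\|\le\Delta$, and by (23)

$$(Bh,h)\le\lambda(4C_0\lambda+\gamma/4)\rho^2\le\lambda\gamma\rho^2.$$

By (22), $\mathrm{Pred}\ge-\psi(h)\ge\lambda\gamma\rho^2/2$. Since $\Delta/\lambda=o(1)$,

$$\rho^2\Delta\le o(1)\,\mathrm{Pred}. \tag{24}$$

This proves (i) and shows that $\xi\neq0$.

*The ratio.* Put

$$K=\rho^{1/m}/\|\xi\|,\qquad a=\|T\xi\|+\rho/K,\qquad f(s)=F(x+s\xi)-F(x).$$

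Both $1/K$ and $K\|\xi\|$ are $o(1)$, so $K\ge1$ and $f$ is defined on $[-K,K]$. There $\|f\|\le K\|T\xi\|/(1-d)$ by (12), and $K^m\|f^{(m)}\|\le L\rho$. Thus (17) gives

$$\|f^{(i)}(s)\|\le CK^{1-i}a\qquad(1\le i\le m,\ |s|\le K). \tag{25}$$

By (4), (10), (13) and (25),

$$\|T\xi\|^2=(B\xi,\xi)+(\mathrm{res},f''(0))-(E\xi,\xi)\le2\,\mathrm{Pred}+C\rho a/K+\mu\rho^2\Delta.$$

Using (24) and Young's inequality, we find

$$a^2\le C_1(\mathrm{Pred}+\rho^2/K^2). \tag{26}$$

The function $j(s)=J(x+s\xi)$ satisfies

$$j''(s)-j''(0)=\big(\|f'(s)\|^2-\|f'(0)\|^2\big)+(f(s),f''(s))-(\mathrm{res},f''(s)-f''(0)).$$

For $0\le s\le1$, the first two terms are at most $Ca^2/K$ in modulus, by (25). If $m\ge3$, the third is at most $C\rho a/K^2\le Ca^2/K$. If $m=2$, it is at most $2L\rho\Delta^2\le2L\mu\rho^2\Delta$. Since $\mathrm{Pred}=-j'(0)-\frac12j''(0)-\frac12(E\xi,\xi)$, Taylor's formula, (24) and (26) give

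$$|\mathrm{Ared}-\mathrm{Pred}|\le C(a^2/K+\rho^2\Delta)\le o(1)\,\mathrm{Pred}+C\rho^2/K^3. \tag{27}$$

Set $\kappa=\min\{\gamma/4,\ \gamma^2/(32C_0^2C_1)\}$. If $\mathrm{Pred}>\kappa\rho^2$, the last term in (27) is $o(1)\,\mathrm{Pred}$ because $1/K=o(1)$. If $\|\xi\|\le\rho^{3/(2m)}$, then $K^{-3}\le\|\xi\|\le\Delta$, and the same conclusion follows from (24). In both cases $|r-1|=o(1)$, which proves (ii).

*The error.* Let $\mathrm{Pred}\le\kappa\rho^2$. For small $\varepsilon$ we have $K^{-2}\le\kappa$, so (26) gives $C_0\|T\xi\|\le\gamma\rho/4$. Then $|(B\xi,e)|\le\gamma\rho^2/2$ by (23). By (9),

$$\alpha(\xi,e)=(\mathrm{res},Te)-(B\xi,e).$$

The right-hand side is at most $5\rho^2$ in modulus. If $z$ is a solution, it is at least $\gamma\rho^2/2$ by (22). Taking $z=x^*$ shows that $\alpha>0$, and (20) follows. Finally, $\alpha\|\xi\|^2\le\gamma\rho^2/2$ by (10). Hence $2(\xi,e)-\|\xi\|^2\ge\gamma\rho^2/(2\alpha)$ when $z$ is a solution, which is (19). □

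The error is therefore monotone up to a summable perturbation. The proof of the second estimate below adapts the Cauchy sequence argument of [11], which is also used in [10, 20]. We write $D_k=\|x_k-x^*\|^2$.

**Theorem 2.3.** *There are $\varepsilon_1\in(0,\varepsilon_0]$ and $C$, independent of the data and the run, with the following property. If a run satisfies (13) and $\|x_{l_0}-x^*\|\le\varepsilon_1$, then all later iterates lie in $U$. For active $l\ge l_0$, all $k>l$ and every solution $z\in U$,*

$$\|x_k-z\|\le\|x_l-z\|+C\rho_l^p, \tag{28}$$

$$\|x_k-x_l\|^2\le C\big(|D_l-D_k|+\rho_l^p\big). \tag{29}$$

**Proof.** Suppose that $x_l,\dots,x_{k-1}\in U$. The residuals do not increase, because $\mathrm{Pred}_i>0$. Divide the accepted indices $i\in[l,k)$ into the set $I_1$ where $\mathrm{Pred}_i\le\kappa\rho_i^2$ and its complement $I_2$. For $i\in I_2$, lemma 2.2(ii) gives $\rho_{i+1}^2\le(1-2\tau_2\kappa)\rho_i^2$. Summing a geometric series,

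$$\sum_{i\in I_2}\|\xi_i\|\le\sum_{i\in I_2}(\mu\rho_i)^p\le C_2\rho_l^p. \tag{30}$$

By (19), the steps in $I_1$ do not increase the distance to $z$. This gives (28). Choose $\varepsilon_1$ such that

$$\varepsilon_1+C_2\big(L\tau\varepsilon_1/(\tau-1)\big)^p\le\varepsilon_0.$$

Then (21) and (28), with $l=l_0$ and $z=x^*$, show by induction that the iterates stay in $U$.

For (29) we use the identity

$$\|x_k-x_l\|^2=D_l-D_k+2(x_k-x_l,x_k-x^*). \tag{31}$$

For $i\in I_1$, inequality (20) with $z=x_k$ and with $z=x^*$ gives $|(\xi_i,x_k-x^*)|\le10\rho_i^2/\alpha_i$. For $i\in I_2$, this quantity is at most $\|\xi_i\|$, and $|D_i-D_{i+1}|\le2\|\xi_i\|$. Summing (19), we obtain

$$\frac\gamma2\sum_{i\in I_1}\frac{\rho_i^2}{\alpha_i}\le D_l-D_k+2\sum_{i\in I_2}\|\xi_i\|.$$

These bounds, (30) and (31) imply (29). □

We must now show that the iterates come close to some solution. The next result is due to Tautenhahn [19]. We include a proof under our hypotheses.

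**Lemma 2.4.** *The solution of (15) exists for all $t\ge0$, satisfies $\|x(t)-x^+\|\le\|x_0-x^+\|$, and converges to a solution of (1).*

**Proof.** The field $G$ is bounded and Lipschitz on $\mathcal B$. The residual $\rho(t)=\|y-F(x(t))\|$ is nonincreasing, and (11) gives

$$\frac{\mathrm d}{\mathrm dt}\|x(t)-x^+\|^2\le-2(1-d)\rho(t)^2.$$

Hence the solution is global, $\|x(t)-x^+\|$ decreases to a limit, $\rho^2$ is integrable, and $\rho(t)\to0$. For $u\le t$, (12) gives $\|F'(x(u))(x(t)-x^+)\|\le6\rho(u)$. Consequently, for $s\le t$,

$$|(x(t)-x(s),x(t)-x^+)|\le6\int_s^t\rho(u)^2\,\mathrm du.$$

The identity (31), written for $x(t)$, $x(s)$ and $x^+$, shows that $x(t)$ converges. □

From now on $x^*$ denotes this limit, and constants may also depend on $F$, $x_0$ and $\tau_0,\dots,\tau_4$. As in [13], we regard $1/\alpha_k$ as a time step for the flow.

**Lemma 2.5.** *For each $\varepsilon>0$ there are $\omega,\delta_0,c\in(0,1]$ and a closed set $W\subset\mathcal B$ with the following property. Every run with $\delta\le\delta_0$ that satisfies (14) has an index $l$ with $\|x_l-x^*\|\le\varepsilon$ and*

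$$x_k\in W,\qquad\rho_k\ge c,\qquad r_k\ge\tau_2,\qquad\mathrm{Pred}_k\ge c\rho_k^2\Delta_k\qquad(k<l). \tag{32}$$

**Proof.** If $\|x_0-x^*\|\le\varepsilon$, take $l=0$. Otherwise the trajectory is not constant, and $G(x(t))\ne0$ for all $t$ by uniqueness for (15). Choose $t_1$ such that $\|x(t)-x^*\|\le\varepsilon/2$ for $t\ge t_1$. There are $b>0$ and $0<\varepsilon'\le\varepsilon/2$, with $2\varepsilon'<R-\|x_0-x^+\|$, such that $\|G\|\ge3b$ on the closed $\varepsilon'$-neighbourhood $W$ of the arc $x([0,t_1+1])$.

Let $x_k\in W$, and let $\delta$ and $\omega$ be small. Since $\|g_k+G(x_k)\|\le L\delta$, we have $\|g_k\|\ge2b$ and $\rho_k\ge2b/L>\tau\delta$. Also $\rho_k\le LR+1$, and the Hessian of $J$ is uniformly bounded on $\mathcal B$. Thus (14) gives $\Delta_k\|B_k\|\le C\omega\le b$. Comparison with the step $-\Delta_kg_k/\|g_k\|$ and Taylor's formula yield

$$\mathrm{Pred}_k\ge b\Delta_k,\qquad|\mathrm{Ared}_k-\mathrm{Pred}_k|\le C\omega\Delta_k.$$

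Hence the inequalities in (32) hold for a suitable $c$, and the step is accepted.

The vector $\alpha_k\xi_k=-g_k-B_k\xi_k$ has norm between $b$ and $C$. Therefore $\alpha_k>0$ and $\|\xi_k\|=\Delta_k$. With $h_k=1/\alpha_k$ we have

$$\Delta_k/C\le h_k\le\omega/b\le1,\qquad\|x_{k+1}-x_k-h_kG(x_k)\|\le Ch_k(\delta+\omega).$$

Put $s_k=\sum_{i<k}h_i$. Since $G$ is bounded and Lipschitz,

$$\|x_{k+1}-x(s_{k+1})\|\le(1+Ch_k)\|x_k-x(s_k)\|+Ch_k(\delta+\omega).$$

Take $\delta+\omega\le\varepsilon'\exp(-C(t_1+1))$. By induction, as long as $s_k<t_1$ we have

$$\|x_{k+1}-x(s_{k+1})\|\le(\exp(Cs_{k+1})-1)(\delta+\omega)\le\varepsilon',$$

and so $x_{k+1}\in W$. During these steps $\Delta_k\ge\min\{\Delta_0,\varphi(2b/L)\}$. Hence there is a first index $l$ with $s_l\ge t_1$, and $\|x_l-x^*\|\le\varepsilon'+\varepsilon/2\le\varepsilon$. □

Let $\omega_0,\delta_0,c,W$ be given by lemma 2.5 for $\varepsilon=\varepsilon_1$. By theorem 2.3, every $(\mu,\omega_0)$-admissible run with $\delta\le\delta_0$ stays in the closed set $W\cup U\subset\mathcal B$, its ratios are well defined, and its residuals do not increase. Define

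$$\Delta_*(t)=\min\{\Delta_0,\ \varphi(t),\ \tau_3t^{3/(2m)}\},\qquad\Sigma(t)=\sum_{j\ge0,\ 2^jt<\rho_0}\frac1{\Delta_*(2^jt)}. \tag{33}$$

**Lemma 2.6.** *For such a run and for $t>0$ with $t\ge\tau\delta$, at most $C\Sigma(t)$ indices satisfy $\rho_k>t$. The constant is independent of $t$, $\varphi$, the data and the run.*

**Proof.** By lemma 2.2 and (32), every active index satisfies $\mathrm{Pred}_k\ge c\rho_k^2\Delta_k$, and $r_k<\tau_2$ is possible only if $\|\xi_k\|>\rho_k^{3/(2m)}$. Induction with (8) gives $\Delta_k\ge\Delta_*(\rho_k)$.

Call $k$ successful if $r_k\ge\tau_2$. For such an index,

$$\rho_{k+1}^2\le\big(1-2\tau_2c\,\Delta_*(\rho_k)\big)\rho_k^2.$$

As $\Delta_*\le1$, at most $C/\Delta_*(s)$ successful indices have $s<\rho_k\le2s$. The number $N_1$ of successful indices with $\rho_k>t$ is therefore at most $C\Sigma(t)$.

If $\rho_k>t$ and $N_2$ unsuccessful indices precede $k$, then $\Delta_*(t)\le\Delta_k\le\tau_1^{N_1}\tau_4^{N_2}$. Hence $N_2\le C(N_1+\ln(1/\Delta_*(t)))\le C\Sigma(t)$. □

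**Theorem 2.7.** *Let assumption 1.3 hold and let $\delta=0$. For each $\mu>0$, with $\omega_0$ as above, every $(\mu,\omega_0)$-admissible run either stops at a solution of (1) or converges in norm to one.*

**Proof.** If the run stops, its residual is zero. Otherwise $\rho_k\to0$ by lemma 2.6. Then (28) with $z=x^*$ gives $\limsup D_k\le\liminf D_k$, so $D_k$ converges. By (29), $\{x_k\}$ is a Cauchy sequence. Its limit lies in $U$ and solves (1). □

## 3. Regularity for noisy data

We write $x^\delta_{k(\delta)}$ for the output of a run with data $y_\delta$, and first show that it exists.

**Theorem 3.1.** *Let assumption 1.3 hold and let $\mu>0$. Every $(\mu,\omega_0)$-admissible run with $0<\delta\le\delta_0$ stays in $\mathcal B$ and stops, with $k(\delta)\le C\Sigma(\tau\delta)$.*

**Proof.** Apply lemma 2.6 with $t=\tau\delta$. □

The usual proof of regularity passes to the limit $\delta\to0$ at a fixed index $k$. That is not available here, since neither the ratio test nor the solution of an indefinite subproblem depends continuously on the data. We use instead the fact that the estimates of section 2 are uniform over all runs.

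**Theorem 3.2.** *Let assumption 1.3 hold and let $\mu>0$. Let $\delta_n>0$, $\delta_n\to0$ and $\omega_n\to0$. For each $n$, take any $(\mu,\omega_n)$-admissible run with data satisfying $\|y_{\delta_n}-y\|\le\delta_n$. Then these runs stop for all large $n$, and*

$$\big\|x^{\delta_n}_{k(\delta_n)}-x^*\big\|\to0,$$

*where $x^*$ is the solution of (1) to which the flow (15) converges.*

**Proof.** Termination follows from theorem 3.1. Let $0<\varepsilon\le\varepsilon_1$. For large $n$, lemma 2.5 provides an index $l$ of the $n$th run with $\|x_l-x^*\|\le\varepsilon$. Either $x_l$ is the output, or $l$ is active and (21) and (28) apply. In both cases

$$\big\|x^{\delta_n}_{k(\delta_n)}-x^*\big\|\le\varepsilon+C\varepsilon^p,$$

with $C$ independent of $\varepsilon$ and $n$. Since $\varepsilon$ is arbitrary, the theorem follows. □

With $B_k=H_k$, this proves the conjecture of [20]. The additional conditions are smoothness of $F$ and the cap on the radius, while (6) is no longer needed.

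In theorem 3.2 the cap depends on $\delta$ through $\omega$. For compact derivatives this dependence can be removed by adding a multiple of $\rho_k^2I$ to the Hessian. Yamashita and Fukushima [21] used such a shift in the Levenberg–Marquardt method.

**Lemma 3.3.** *If $x\in\mathcal B$ and $F'(x)$ is compact, then the Hessian of $J$ at $x$ is compact, for any data.*

**Proof.** Let $h_i\rightharpoonup0$. For small fixed $s$, (12) gives $F(x+sh_i)-F(x)\to0$. Taylor's formula then shows that $s^2\limsup_i\|F''(x)(h_i,h_i)\|=o(s^2)$ as $s\to0$. Thus $F''(x)(h_i,h_i)\to0$, and the Hessian $H$ satisfies $(Hh_i,h_i)\to0$ for every weakly null sequence. Polarization with the weakly null sequences $h_i$ and $Hh_i$ gives $\|Hh_i\|\to0$. □

**Theorem 3.4.** *Let assumption 1.3 hold, let $F'(x)$ be compact for all $x\in\mathcal B$, and let $\nu>0$. Use*

$$B_k=H_k+\nu\rho_k^2I,\qquad\varphi(\rho)=\min\{\bar\Delta,\rho^p\},\qquad\Delta_0=\varphi(\rho_0),$$

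*where $\bar\Delta>0$ is sufficiently small and independent of $\delta$. Then every sequence of outputs with $\delta_n\to0$ has a subsequence converging in norm to a solution of (1) in $\mathcal B$. If $x^+$ is the only solution in $\mathcal B$, the whole sequence converges to $x^+$.*

**Proof.** Take $\mu=\max\{1,\nu\}$ and $\bar\Delta(1+\nu(LR+1)^2)\le\omega_0$. The runs with $\delta_n\le\delta_0$ are then $(\mu,\omega_0)$-admissible. Denote their iterates by $x_k^n$, and continue each run as a constant sequence after it stops.

Suppose that $x_k^n\to\hat x_k$ along a subsequence, as is the case for $k=0$. Then $\hat x_k\in W\cup U$. We claim that $x_{k+1}^n$ converges along a further subsequence. It suffices to consider runs in which $k$ is active and the step is accepted. If $F(\hat x_k)=y$, then $\|\xi_k^n\|\le(\rho_k^n)^p\to0$. Otherwise we use

$$\big(\alpha_k^n+\nu(\rho_k^n)^2\big)\xi_k^n=-g_k^n-H_k^n\xi_k^n.$$

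The scalar on the left is bounded away from zero, $g_k^n$ converges, and $H_k^n$ converges in norm to a compact operator. So $\{\xi_k^n\}_n$ is relatively compact, which proves the claim. By a diagonal argument we may assume that $x_k^n\to\hat x_k$ for every $k$.

For $s<\rho_0$ we have $\Delta_*(s)=\min\{\varphi(s),\tau_3s^{3/(2m)}\}$. Lemma 2.6 therefore gives integers $N(t)$, independent of $n$, such that $\rho_k^n\le t$ whenever $k\ge N(t)$ and $\tau\delta_n\le t$. It follows that

$$\hat\rho_k:=\|y-F(\hat x_k)\|\to0.$$

By (32), it also follows that for large $n$ each run comes within $\varepsilon_1$ of $x^*$ by the index $N(c/2)$.

Thus (28) and (29) hold for $k>l\ge N(c/2)$; they are trivial once a run has stopped. Letting $n\to\infty$, we obtain the same inequalities for $\hat x_k$ and $\hat\rho_k$. As in theorem 2.7, $\hat x_k$ converges to a solution $z\in U$. By (28),

$$\limsup_{n\to\infty}\big\|x^n_{k(\delta_n)}-z\big\|\le\|\hat x_l-z\|+C\hat\rho_l^{\,p},$$

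and the right-hand side tends to zero as $l\to\infty$. The last assertion follows by applying this to every subsequence. □

## 4. Implementation and cost

The following rule covers the common choices of the model. The count includes rejected steps.

**Corollary 4.1.** *Let assumption 1.3 hold, let $1/(m-1)\le\theta\le2$, and suppose that $\|E_k\|\le M\rho_k^{2-\theta}$ with a fixed $M$. For $0<\delta<1$ use*

$$\varphi(\rho)=\min\{1/|\ln\delta|,\ \rho^\theta\},\qquad\Delta_0=\varphi(\rho_0). \tag{34}$$

*Then $x^\delta_{k(\delta)}\to x^*$ as $\delta\to0$, and $k(\delta)=O(\delta^{-\max\{\theta,\,3/(2m)\}})$.*

**Proof.** The residuals are at most $LR+1$, and $\theta(m-1)\ge1$. Hence (13) holds with a fixed $\mu$, and (14) holds with $\omega=O(1/|\ln\delta|)$. Theorem 3.2 gives convergence. For $s<\rho_0$,

$$1/\Delta_*(s)\le|\ln\delta|+s^{-\theta}+\tau_3^{-1}s^{-3/(2m)}.$$

Therefore $\Sigma(\tau\delta)=O(|\ln\delta|^2+\delta^{-\theta}+\delta^{-3/(2m)})$, and theorem 3.1 gives the count. □

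Structured quasi-Newton methods, such as that of [5], keep $T_k^*T_k$ and approximate the second term of (4) by a self-adjoint operator $S_k$. If $F''(x_k)$ is replaced by uniformly bounded symmetric bilinear maps, then $\|S_k\|=O(\rho_k)$. Corollary 4.1 thus gives regularization in each of the following cases.

| Model $B_k$ | Smoothness | $\theta$ | Iterations |
|---|---|---|---|
| $H_k$ | $m\ge3$ | $1/(m-1)$ | $O(\delta^{-3/(2m)})$ |
| $H_k$ | $m=2$ | $1$ | $O(\delta^{-1})$ |
| $T_k^*T_k+S_k$ with $\Vert S_k\Vert=O(\rho_k)$ | $m\ge2$ | $1$ | $O(\delta^{-1})$ |
| any uniformly bounded $B_k$ | $m\ge2$ | $2$ | $O(\delta^{-2})$ |

The third row answers the quasi-Newton question of [20] for bounded approximations of $F''$. If assumption 1.3 holds for every $m$, then Newton's model may be used with any $\theta\in(0,2]$, and the count is $O(\delta^{-\theta})$.

The first three counts are smaller than the bound $O(\delta^{-2})$ of [2, 20]. They do not match the logarithmic counts of Levenberg–Marquardt schemes that achieve a geometric decay of the residual, such as [16].

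**Remark 4.2.** An indefinite subproblem need not have a solution in infinite dimensions. If $B_k$ is the sum of a compact operator and a positive semi-definite one, then $\psi_k$ is weakly lower semicontinuous and a solution exists. By lemma 3.3, this covers Newton's model and the model of theorem 3.4 whenever $F'(x_k)$ is compact.

In general, an arbitrarily small change of $B_k$ suffices, and definition 1.4 leaves room for it. For $\lambda>\min\operatorname{spec}B_k$, replace $B_k$ by $B=\max\{B_k,\lambda\}$, defined by the spectral calculus. Then $\lambda$ is the lowest point of the spectrum of $B$ and is an eigenvalue. If $\lambda\ge0$, the model is convex. If $\lambda<0$, minimize the convex function $(g_k,\xi)+\frac12((B-\lambda I)\xi,\xi)$ over the ball. An interior minimizer can be moved to the boundary along an eigenvector for $\lambda$ without changing the value, and a minimizer on the boundary solves (5) for $B$. After discretization, (5) can be treated by the methods of [4, 17].

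## 5. Sharpness of the radius condition

We now show that a larger radius can make the error unbounded, even if the radius tends to zero and $d$ is arbitrarily small. The operator is a linear one with small bumps. At the iterates the bumps change neither $F$ nor $F'$, but their second derivatives steer the method towards the solution of the noisy equation. Prescribing derivatives along a planned sequence of iterates is a familiar device in lower bounds for optimization methods [8]. Here it must also respect (11), and one operator must serve for infinitely many noise levels.

**Theorem 5.1.** *Let $m\ge2$, $0<d<1$ and $\tau>1$. Let $\delta_n$ and $\bar\Delta_n$ be positive sequences tending to zero, and consider algorithm 1.1 with $\varphi\equiv\Delta_0=\bar\Delta_n$ at noise level $\delta_n$.*

*(a) Suppose that $\bar\Delta_n^{m-1}/\delta_n$ is unbounded. Then there are an injective $C^m$ map $F:\ell^2\to\ell^2$, points $x^+,x_0$, and data with $\|y_{\delta_n}-F(x^+)\|\le\delta_n$, with the following properties. The map $F$ satisfies (11) on all of $\ell^2$, its derivatives of orders $1,\dots,m$ are bounded, and every $F'(x)$ is compact. Along a subsequence, the run with $B_k=H_k$ is unique, has $r_k=1$ at every step, and stops with*

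$$\big\|x^{\delta_n}_{k(\delta_n)}-x^+\big\|\to\infty.$$

*(b) Suppose that $\eta_n\ge0$ and $\bar\Delta_n\eta_n/\delta_n^2$ is unbounded. Then the same divergence occurs, again with $r_k=1$, for a compact injective linear operator and suitable models with $\|E_k\|\le\eta_n$.*

**Proof.** We pass to a subsequence and relabel it by $n=1,2,\dots$. Below, $C_n$ denotes numbers depending only on $n,m,d,\tau$, and not on the subsequence. We choose the subsequence so that $\delta_n\le4^{-n}$ and $\bar\Delta_n\le2^{-n-2}$. We also make $\delta_n/\bar\Delta_n^{m-1}$ in case (a), or $\delta_n^2/(\bar\Delta_n\eta_n)$ in case (b), as small in terms of $C_n$ as will be required.

*The linear problem.* Write $\ell^2=\bigoplus_{n\ge1}\mathbb R^2$, with blocks $x^{(n)}$, and set

$$a_n=2^{-n},\qquad V_n=8n,\qquad\sigma_n=\frac{8\tau\delta_n}{a_n},\qquad\kappa_n=\frac{a_n}{8\tau V_n}<1.$$

The operator $A=\bigoplus_n\sigma_n\operatorname{diag}(1,\kappa_n)$ is compact and injective. Take $x^+=0$, $y=0$ and $x_0^{(n)}=(a_n,0)$, so that $\|x_0\|<1$. Let $z_n$ equal $(0,V_n)$ in block $n$ and zero elsewhere. The data $y_{\delta_n}=Az_n$ have norm $\sigma_n\kappa_nV_n=\delta_n$.

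*The planned iterates.* Fix $n$, and write $a,V,\sigma,\kappa,z,\delta,\Delta$ for $a_n,V_n,\sigma_n,\kappa_n,z_n,\delta_n,\bar\Delta_n$. Put

$$x_k^{(n)}=(u_k,v_k),\qquad w_k=(-u_k,V-v_k),\qquad\Lambda=\sigma^2\operatorname{diag}(1,\kappa^2).$$

Call $k$ *marked* if $a/8<u_k\le a/2$. In that case let $\lambda_k=(\Lambda w_k,w_k)/|w_k|^2\in[\sigma^2\kappa^2,\sigma^2]$. For $\alpha\ge0$ define a vector $\xi_k(\alpha)$ by

$$\xi_k^{(j)}=-\frac{\sigma_j^2}{\sigma_j^2+\alpha}\,x_k^{(j)}\quad(j\ne n),\qquad
\xi_k^{(n)}=\begin{cases}\dfrac{\lambda_k}{\lambda_k+\alpha}\,w_k&\text{if }k\text{ is marked},\\[2mm] (\Lambda+\alpha I)^{-1}\Lambda w_k&\text{otherwise.}\end{cases} \tag{35}$$

This vector is continuous in $\alpha$, equals $z-x_k$ at $\alpha=0$, and tends to zero as $\alpha\to\infty$. If $\|z-x_k\|\le\Delta$, take $\alpha_k=0$. Otherwise take $\alpha_k>0$ with $\|\xi_k(\alpha_k)\|=\Delta$. Set $\xi_k=\xi_k(\alpha_k)$ and $x_{k+1}=x_k+\xi_k$.

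Each coordinate moves towards that of $z$ by a fraction in $(0,1]$ of the remaining distance. Hence $\|z-x_{k+1}\|^2\le\|z-x_k\|^2-\|\xi_k\|^2$, and the sequence reaches $z$ after finitely many steps, where we end it. The numbers $u_k$ decrease, the numbers $v_k$ increase, and the second coordinates of all other blocks remain zero. The fraction for $u_k$ is never smaller than that for $v_k$, so $(V-v_k)/V\ge u_k/a$.

Suppose that $a/8<u_k\le3a/4$. Then $V-v_k\ge V/8>\Delta$, so $\alpha_0,\dots,\alpha_k$ are positive. With $t=\sum_{i<k}1/\alpha_i$ we have $u_k\ge a\exp(-\sigma^2t)$, and thus $\sigma^2t\ge\ln(4/3)>1/4$. For $j\ne n$,

$$\sigma_j^2|x_k^{(j)}|\le\frac{\sigma_j^2a_j}{1+\sigma_j^2t}\le4\sigma^2a_j.$$

Now (35) gives $\alpha_k\Delta\le4\sigma^2+\sigma^2|w_k|\le2V\sigma^2$. Consequently

$$\alpha_k\le\frac{2V\sigma^2}{\Delta},\qquad v_{k+1}-v_k\ge\frac{\sigma^2\kappa^2}{\sigma^2\kappa^2+\alpha_k}\cdot\frac V8\ge\frac{\kappa^2\Delta}{24}. \tag{36}$$

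Since $\Delta\le a/4$, the marked indices form a nonempty interval $k_1\le k<k_2$, with $k_1\ge1$, $u_{k_1-1}\le3a/4$ and $u_{k_1}>a/4$. So (36) holds for $k_1-1\le k<k_2$. In particular, each marked $v_k$ differs by at least $\kappa^2\Delta/24$ from zero and from every other $v_i$.

A marked step multiplies $w_k$ by a scalar. Hence $w_{k_2}=(u_{k_2}/u_{k_1})w_{k_1}$, and this factor is at most $1/2$. For $k<k_2$, the first coordinate of block $n$ gives a residual of size $\sigma u_k>\sigma a/8=\tau\delta$. We have shown that

$$\|y_\delta-Ax_k\|>\tau\delta\quad(k<k_2),\qquad\|x_k\|\ge v_k\ge V/2=4n\quad(k\ge k_2). \tag{37}$$

*The models.* For marked $k$, let $S_k$ equal $\alpha_k(\Lambda/\lambda_k-I)$ on block $n$ and zero elsewhere. For other $k$, let $S_k=0$. By (35) and (36),

$$(A^*A+S_k+\alpha_kI)\xi_k=A^*(y_\delta-Ax_k),\qquad(S_k\xi_k,\xi_k)=0,\qquad\|S_k\|\le C_n\delta^2/\Delta. \tag{38}$$

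The last bound uses $\|S_k\|\le\alpha_k/\kappa^2$. The operator $A^*A+S_k+\alpha_kI$ is positive semi-definite and injective, because at a marked index its $n$th block is $(1+\alpha_k/\lambda_k)\Lambda$.

Take $F=A$ and $B_k=A^*A+S_k$. By lemma 1.2, $\xi_k$ is the unique solution of (5) with radius $\Delta$. The second relation in (38) gives $r_k=1$, so the step is accepted and the radius stays equal to $\Delta$. The algorithm therefore follows the planned iterates and stops at $z$ at the latest. By (37), its output has norm at least $4n$. In case (b) we choose the subsequence so that $C_n\delta^2/\Delta\le\eta_n$. This proves (b).

*The nonlinear operator.* For (a) we realize $S_k$ as the second term of the exact Hessian. Fix a smooth function $\chi$ on $\mathbb R^2$ that equals one near the origin and has support in the open unit disc. Let $f_n$ be the first unit vector of block $n$, and let $\ell=\beta\kappa^2\Delta/48$ with $0<\beta\le1$. Define

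$$P_n(x)=\sum_{k\text{ marked}}\chi\Big(\frac{x^{(n)}-x_k^{(n)}}{\ell}\Big)\,\frac{(S_k(x-x_k),x-x_k)}{2\sigma u_k}\,f_n. \tag{39}$$

This map depends only on $x^{(n)}$. By (36), the supports of its terms are disjoint and avoid the axis $v=0$, and each contains exactly one planned iterate. For marked $k$ we have $\|S_k\|/(\sigma u_k)\le C_n\delta/\Delta$. Scaling therefore gives

$$\sup_x\|P_n^{(i)}(x)\|\le C_n\frac\delta\Delta\,\ell^{2-i}\le C_n\beta^{2-i}\delta\Delta^{1-i},\qquad0\le i\le m. \tag{40}$$

Since $\sigma\kappa=\delta/V$, we can fix $\beta$, depending only on $n,m,d,\tau$, so that $\|P_n'(x)\|\le2^{-n}\sigma\kappa d/3$. As $P_n$ depends only on block $n$, this implies

$$\|P_n'(x)h\|\le2^{-n}\frac d3\|Ah\|. \tag{41}$$

With $\beta$ fixed, all the bounds in (40) are at most $C_n\delta/\Delta^{m-1}$. We choose the subsequence so that this is at most $2^{-n}$.

Then $F=A+\sum_nP_n$ is of class $C^m$, its derivatives of orders $1,\dots,m$ are bounded, and $F(0)=0$. By (41), $\|(F'(x)-A)h\|\le(d/3)\|Ah\|$, so $F'(x)$ is compact. For $e=x-\hat x$, integration gives

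$$\|F(x)-F(\hat x)\|\ge\Big(1-\frac d3\Big)\|Ae\|,\qquad\|F(x)-F(\hat x)-F'(\hat x)e\|\le\frac{2d}3\|Ae\|.$$

Thus $F$ is injective and satisfies (11).

Consider the planned iterates for the index $n$. Every $P_j$ with $j\ne n$ vanishes near them, because their second coordinate in block $j$ is zero. Also $P_n$ and $P_n'$ vanish at them. Hence $F(x_k)=Ax_k$ and $F'(x_k)=A$. At unmarked indices $F''(x_k)=0$. At marked indices,

$$F''(x_k)(h,h)=\frac{(S_kh,h)}{\sigma u_k}\,f_n,\qquad(\mathrm{res}_k,f_n)=-\sigma u_k.$$

By (4), $H_k=A^*A+S_k$ for every $k$. The exact Newton run for $F$ is therefore the run constructed above, and (a) follows. □

**Corollary 5.2.** *Fix $m\ge2$, $0<d<1$, $\tau>(1+d)/(1-d)$, and functions $\bar\Delta(\delta)>0$ and $\eta(\delta)\ge0$. Consider all runs with $\varphi\equiv\bar\Delta(\delta)$ and $\|E_k\|\le\eta(\delta)$. The following statements are equivalent.*

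*(i) For every problem satisfying assumption 1.3 and every sequence of such runs with positive noise levels $\delta_n\to0$, the runs stop for large $n$ and the distance of their outputs to the solution set of (1) tends to zero.*

*(ii) Condition (16) holds as $\delta\to0$.*

**Proof.** Assume (16). At active indices $\rho_k>\delta$, so (13) holds with a fixed $\mu$ for small $\delta$. Moreover $\bar\Delta(1+\eta)\to0$. Theorem 3.2 gives (i).

If the first bound in (16) fails along a sequence $\delta_n\to0$, apply theorem 5.1(a) with $\bar\Delta_n=\min\{\bar\Delta(\delta_n),\delta_n^{1/m}\}$. A run with constant radius $\bar\Delta_n$ and all ratios equal to one is also a run for the cap $\bar\Delta(\delta_n)$, so (i) fails. If the first bound holds and the second fails, then $\bar\Delta(\delta)\to0$ and theorem 5.1(b) shows that (i) fails. □

## 6. Conclusion

For $C^m$ operators satisfying assumption 1.3, the trust region method with the exact Hessian is a regularization when its radius is $O(\rho_k^{1/(m-1)})$ and its maximal radius tends to zero with the noise level. The exponent cannot be lowered for this class of operators. Approximate Hessians may be used when $\Delta_k\|E_k\|$ is $O(\rho_k^2)$ and tends to zero uniformly with the noise level, and this order is also sharp.

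Some questions remain. We have not derived convergence rates under source conditions, and we do not know whether the iteration count $O(\delta^{-3/(2m)})$ can be improved. The quasi-Newton result assumes that the approximations stay bounded. Finally, theorem 5.1(b) concerns arbitrary Hessian errors of a given size, so a particular secant update might tolerate a larger radius.
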